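\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb R}\def\ph{\varphi}\def\la{\langle}\def\ra{\rangle}
\def\ox{\bar x}\def\ov{\bar v}\def\oz{\bar z}\def\oxi{\bar\xi}\def\olm{\bar\lambda}
\def\cI{\mathcal I}\def\cQ{\mathcal Q}\def\cF{\mathcal F}\def\cN{\mathcal N}
\def\tK{\widetilde K}\def\Om{\Omega}
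\def\h{\hfill$\triangle$\medskip}
\def\pf{\noindent{\bf Proof.} }

\begin{document}
\begin{center}
{\bf EXACT SECOND-ORDER FORMULAS AND CALCULUS FOR PIECEWISE LINEAR FUNCTIONS WITHOUT AFFINE INDEPENDENCE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mordukhovich and Sarabi obtained a closed formula and an exact sum rule for the second-order subdifferential of a convex piecewise linear function whose active data are affinely independent. We replace this assumption by conditions that are necessary and sufficient: for the closed formula, for the exact sum rule with any number of arbitrary convex piecewise linear summands, and for the exact affine chain rule. With no qualification condition, we find a shortest decomposition of each value into convex sets and a closed formula for its convex hull, and we show that membership in the value itself is NP-complete. The calculations extend to maxima of $\mathcal C^2$ functions over metrically subregular $\mathcal C^2$ inequality systems under a condition on active sets. This condition follows from constant rank and from nondegeneracy, and it is necessary when the data are irredundant.}

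\section{Introduction}

Many stability properties of optimization problems and variational systems are characterized by Mordukhovich's second-order subdifferential; see \cite{m06,mr}. To apply such characterizations one has to express this object through the problem data. The basic nonsmooth case is that of {\em convex piecewise linear} (CPWL) functions, i.e., proper functions with convex polyhedral epigraphs.

Dontchev and Rockafellar \cite{dr} treated indicator functions of polyhedra by means of a union over pairs of critical faces. Index set versions appear in \cite{hmn,hr}, and maximum functions are studied in \cite{e14,eh}. The whole CPWL class was handled by Mordukhovich and Sarabi \cite{ms}. They gave a union formula over quadruples of index sets, calculated the domain, and bounded each value from above by a single explicit convex cone. Their final result \cite[Theorem~5.8]{ms} assumes the {\em affine independence qualification condition} (AIQC) and has two conclusions: {\bf(i)} the upper estimate is an equality, which we call the {\em closed formula}; {\bf(ii)} an {\em exact sum rule} holds for the splitting of the function into a maximum and an indicator.

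Later, Hang, Jung, and Sarabi \cite{hjs} derived the critical face description for CPWL functions from a reduction lemma. Exact chain rules with CPWL outer functions hold under the second-order qualification condition of \cite{mr}, which is equivalent to nondegeneracy by \cite{ms2}. For smooth inequality systems without nondegeneracy there are upper estimates \cite{hos} and formulas under 2-regularity \cite{go}. Under constant rank assumptions, graphical derivatives, regular coderivatives, and certain subspaces of the limiting coderivative are calculated in \cite{cty,hko,gko}. In these works exactness is obtained from sufficient conditions. The closest necessary and sufficient condition known to us is of first order: Tian and So \cite{ts} characterized the exact Clarke sum rule for differences of convex piecewise affine functions, and they also proved hardness results for stationarity testing.

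Our {\em main contribution} is to determine exactly when each conclusion of \cite[Theorem~5.8]{ms} holds, and what is true otherwise.
\begin{itemize}
\item The closed formula holds in a given direction if and only if one linear system is solvable. It holds on the whole domain if and only if a {\em reduced independence condition} is satisfied. After redundant generators are deleted, it always gives the convex hull of the value (Theorems~\ref{values} and~\ref{closed}).
\item Membership in the value is NP-complete (Theorem~\ref{np}). So, unless P${}={}$NP, no formula that can be tested in polynomial time covers all CPWL functions.
\item The exact affine chain rule and the exact sum rule for arbitrary CPWL summands are characterized (Theorems~\ref{chain} and~\ref{sum}). At a vertex of the subgradient set, the sum rule is equivalent to a single rank equality.
\item The calculations extend to possibly nonconvex functions with $\mathcal C^2$ data under an {\em active set condition}, which is necessary for irredundant data (Theorem~\ref{smooth}).
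\end{itemize}
The domain formula and the critical face representation from which we start are known.

Section~2 collects the tools, and Section~3 proves two geometric lemmas about faces. Sections~4 and~5 contain the results on values and on calculus. Section~6 deals with smooth data. Section~7 gives examples and completes the calculation for the $\infty$-norm begun in \cite{e14,ms}.

We write $\co$, $\cone$, and $\spn$ for the convex, convex conic, and linear hulls, with $\cone\emptyset=\spn\emptyset=\{0\}$. For a cone $T$, its polar is $T^*:=\{y\mid\la y,w\ra\le0\ \forall w\in T\}$, and $\lin T:=T\cap(-T)$. The indicator function of $\Gamma$ is $\delta(\cdot;\Gamma)$. Set convergence is that of Painlev\'e and Kuratowski.

\section{Tools of Variational Analysis and Polyhedral Geometry}

We use the constructions of \cite{m06,rw}. Let $T(x;\Om)$ be the contingent cone to $\Om$ at $x$. The {\em prenormal} (regular normal) cone is $\widehat N(x;\Om):=T(x;\Om)^*$, and the {\em normal cone} $N(x;\Om)$ is the outer limit of $\widehat N(x';\Om)$ as $x'\to x$ in $\Om$. For $\ph\colon\R^n\to(-\infty,\infty]$ put $\partial\ph(x):=\{v\mid(v,-1)\in N((x,\ph(x));\epi\ph)\}$. The {\em second-order subdifferential} at $(\ox,\ov)\in\gph\partial\ph$ is
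\[
\partial^2\ph(\ox,\ov)(u):=\big\{w\ \big|\ (w,-u)\in N((\ox,\ov);\gph\partial\ph)\big\},\qquad u\in\R^n.
\]

The {\em faces} of a convex polyhedral cone $T$ are the sets $T\cap y^\perp$ with $y\in T^*$. The smallest one is $\lin T$. Intersections of faces and faces of faces are faces, and we denote by $F_T(D)$ the smallest face containing $D\subset T$. The following facts are standard; see \cite[Sections~18, 19]{r70}.
\begin{itemize}
\item[(F1)] Let $G$ be a face of $T$. Then $G=T\cap\spn G$. If $p,q\in T$ and $p+q\in G$, then $p,q\in G$. A convex subset of $T$ whose relative interior meets $G$ lies in $G$.
\item[(F2)] The faces of a product are the products of faces. If $B$ is linear, then each face $G'$ of $BT$ is the image of the face $T\cap B^{-1}G'$ of $T$.
\item[(F3)] If $\ker B\cap\spn T\subset\lin T$, then $B$ maps each face of $T$ onto a face of $BT$.
\end{itemize}
In particular, let $\pi$ be the orthogonal projector onto $(\lin T)^\perp$. Then $\pi T$ is pointed, and for a convex cone $D\subset T$ the cone $D+\lin T$ is a face of $T$ if and only if $\pi D$ is a face of $\pi T$.

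\section{Piecewise Linear Functions via Faces of Subgradient Sets}

Each $\ph\in CPWL$ can be written, with disjoint finite index sets $\cI_1\ne\emptyset$ and $\cI_2$, as
\begin{equation}\label{cpwl}
\ph(x)=\max_{i\in\cI_1}\{\la a_i,x\ra-\alpha_i\}+\delta(x;\Gamma),\qquad\Gamma:=\{x\mid\la a_i,x\ra\le\alpha_i,\ i\in\cI_2\}.
\end{equation}
Put $\epsilon_i:=1$ on $\cI_1$ and $\epsilon_i:=0$ on $\cI_2$. For $x\in\Gamma$ let $I(x)$ consist of the indices in $\cI_1$ attaining the maximum and the indices in $\cI_2$ of active constraints. Fix $(\ox,\ov)\in\gph\partial\ph$ and write $I:=I(\ox)$. The subgradients at $\ox$ are the vectors $v$ that admit a {\em multiplier}, i.e., $\lambda\in\R^I_+$ with $v=\sum\lambda_ia_i$ and $\sum\epsilon_i\lambda_i=1$. AIQC means that the vectors $(a_i,\epsilon_i)$, $i\in I$, are linearly independent. Define
\begin{equation}\label{gen}
g_i:=a_i-\epsilon_i\ov,\qquad T:=\cone\{g_i\mid i\in I\}=T(\ov;\partial\ph(\ox)),\qquad L:=\lin T,
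\end{equation}
and let $\pi$ be the orthogonal projector onto $L^\perp$. Call $Q\subset I$ {\em facial} if some $y$ satisfies
\begin{equation}\label{facial}
\la g_i,y\ra=0\ \text{ for }i\in Q,\qquad\la g_i,y\ra<0\ \text{ for }i\in I\setminus Q,
\end{equation}
and let $\cQ$ be the family of facial sets. The map $Q\mapsto G_Q:=\cone\{g_i\mid i\in Q\}$ is a bijection from $\cQ$ onto the faces of $T$, with inverse $G\mapsto\{i\mid g_i\in G\}$. The smallest facial set is $Q_0:=\{i\mid g_i\in L\}$. For any $P\subset Q\subset I$ put
\[
K_{P,Q}:=\{y\mid\la g_i,y\ra=0\ \text{for }i\in P,\ \la g_i,y\ra\le0\ \text{for }i\in Q\},\quad\text{so that}\quad K_{P,Q}^*=G_Q-G_P.
\]
Our starting point is the following known representation, which is \cite[Theorem~5.1]{ms} written in terms of faces.

\begin{Proposition}{\bf(critical face representation).}\label{crit} We have
\[
N((\ox,\ov);\gph\partial\ph)=\bigcup\big\{K_{P,Q}^*\times K_{P,Q}\ \big|\ P,Q\in\cQ,\ P\subset Q\big\}.
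\]
\end{Proposition}
\pf By \cite[Theorem~3.1]{hjs}, the set $\gph\partial\ph-(\ox,\ov)$ agrees near the origin with $\gph N(\cdot;T^*)$. By \cite[proof of Theorem~2]{dr}, the normal cone to this graph at the origin is the union of $(K_1-K_2)^*\times(K_1-K_2)$ over the faces $K_2\subset K_1$ of $T^*$. Such pairs are $K_1=T^*\cap G_P^\perp$ and $K_2=T^*\cap G_Q^\perp$ with $P\subset Q$ in $\cQ$. Clearly $K_1-K_2\subset K_{P,Q}$. Conversely, if $y$ solves \eqref{facial}, then each $y'\in K_{P,Q}$ equals $(y'+ty)-ty\in K_1-K_2$ for large $t$. \h

For an arbitrary convex polyhedral cone $T$ and a vector $u$, let $\cF_T(u)$ be the family of faces of $T$ on which $\la\cdot,u\ra\ge0$. For a convex cone $D$ put $D[u]:=D-(D\cap u^\perp)$, and define
\[
M_T(u):=\bigcup\{G[u]\mid G\in\cF_T(u)\}.
\]
The next lemma is the source of all the necessary conditions below.

\begin{Lemma}{\bf(detecting faces).}\label{detect} Let $D\subset T$ be convex polyhedral cones.

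{\bf(i)} The conditions $D\subset M_T(u)$, $D[u]\subset M_T(u)$, and $F_T(D)\in\cF_T(u)$ are equivalent.

{\bf(ii)} $D$ is a face of $T$ if and only if $D\subset M_T(u)$ for all $u\in-D^*$.
\end{Lemma}
\pf If $F_T(D)\in\cF_T(u)$, then $D\subset D[u]\subset F_T(D)[u]\subset M_T(u)$. Now let $D\subset M_T(u)$. A relative interior point of $D$ lies in $G[u]\subset\spn G$ for some $G\in\cF_T(u)$. By (F1) it lies in $G$, and then $D\subset G$. Hence $F_T(D)\subset G$, which proves (i). By (i), the condition in (ii) says that $D^*\subset F_T(D)^*$. Taking polars, this means $F_T(D)\subset D$. \h

\begin{Lemma}{\bf(when sums of faces are faces).}\label{split} Let $S_1,\dots,S_p$ be convex polyhedral cones with pointed sum $S$, and let $E_k$ be the set of unit generators of the extreme rays of $S_k$. Put $E:=\bigcup_{k=1}^pE_k$, and let $E_0$ consist of the vectors that belong to $E_k$ for at least two indices $k$. Then $G_1+\dots+G_p$ is a face of $S$ for all faces $G_k$ of $S_k$ if and only if
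\begin{equation}\label{rank}
\rank E=|E_0|+\sum_{k=1}^p\rank(E_k\setminus E_0).
\end{equation}
\end{Lemma}
\pf Put $S_k':=\cone(E_k\setminus E_0)$. Equality \eqref{rank} says that the lines $\R e$, $e\in E_0$, and the subspaces $\spn S_k'$ form a direct sum. In that case $S$ is the product of the rays $\R_+e$ and the cones $S'_k$, while $S_k$ is the product of $S'_k$ and some of these rays. A sum $G_1+\dots+G_p$ is then a product of faces of the factors, so it is a face of $S$.

Conversely, assume that all such sums are faces. Taking all summands but one equal to $\{0\}$, we see that each face of $S_k$ is a face of $S$. Hence $E$ is the set of unit generators of the extreme rays of $S$.

{\bf Claim 1:} {\em For each $e\in E_0$ there is a facet of $S$ that contains $E\setminus\{e\}$ but not $e$.}

Let $e\in E_k\cap E_l$ with $k\ne l$. Since $S$ is pointed, it has a facet $G$ with $e\notin G$. By (F1), $G=\sum_j(G\cap S_j)$, and $G\cap S_j$ is a face of $S_j$. The cone $(G\cap S_k)+\R_+e$ is the sum of a face of $S_k$ and a face of $S_l$, so it is a face of $S$. As it lies in $S_k$, it is also a face of $S_k$. Applying the assumption again, we see that $G+\R_+e$ is a face of $S$, and so it equals $S$. Every extreme ray other than $\R_+e$ therefore lies in $G$.

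By Claim~1 and (F1), no $e\in E_0$ lies in the span of the other elements of $E$. Thus $\rank E=|E_0|+\dim S'$, where $S':=\cone(E\setminus E_0)$. The cone $S'$ is the intersection of $S$ with the facets from Claim~1. So it is a face of $S$, and $S_k'=S'\cap S_k$ is a face of $S_k$.

{\bf Claim 2:} {\em We have $\dim S'=\sum_k\dim S_k'$.}

Only ``$\ge$'' needs proof. Choose in each $S_k'$ a chain of faces leading from $\{0\}$ to $S_k'$ in $\dim S'_k$ strict steps. Start with $G_1=\dots=G_p=\{0\}$ and perform all these steps one at a time. The sums $G_1+\dots+G_p$ form a chain of faces of $S$ inside $S'$. An element of $E$, being extreme, belongs to such a sum only if it belongs to a summand. Since the sets $E_k\setminus E_0$ are disjoint, each step adds a new element of $E$ to the sum. By (F1) it raises the dimension. This proves the claim and \eqref{rank}. \h

\section{Second-Order Subdifferential without Qualification Conditions}

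Return to the setting of \eqref{gen}. For $u\in\R^n$ and $Q\subset I$ define $I_\ge(u):=\{i\in I\mid\la g_i,u\ra\ge0\}$ and
\[
R(Q,u):=\spn\{g_i\mid i\in Q,\ \la g_i,u\ra=0\}+\cone\{g_i\mid i\in Q,\ \la g_i,u\ra>0\}.
\]
Let $\cQ(u)$ be the family of maximal facial subsets of $I_\ge(u)$. Let $I_e$ consist of $Q_0$ and the indices $i$ for which $\pi g_i$ generates an extreme ray of $\pi T$.

For $u\in L^\perp$, the cone $R(I,u)$ is the upper estimate of \cite[Theorem~5.5]{ms}, which is written there with the differences $a_i-a_j$ in place of $g_i$ for $i\in\cI_1$. Indeed, a multiplier $\olm$ of $\ov$ satisfies $\sum\olm_jg_j=0$, so $g_j\in L$ whenever $\olm_j>0$. The index sets and the cones in the two descriptions then agree, because for $i,j\in I\cap\cI_1$
\[
a_i-a_j=g_i-g_j,\qquad g_i=\sum_{l\in I\cap\cI_1}\olm_l(a_i-a_l)-\sum_{l\in I\cap\cI_2}\olm_la_l.
\]
Thus the closed formula of \cite[Theorem~5.8]{ms} reads
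\begin{equation}\label{cf}
\partial^2\ph(\ox,\ov)(u)=R(I,u).
\end{equation}

\begin{Theorem}{\bf(second-order subdifferential values of arbitrary CPWL functions).}\label{values} Let $\ph\in CPWL$ and $(\ox,\ov)\in\gph\partial\ph$. Then $\partial^2\ph(\ox,\ov)=M_T$, and this mapping has domain $L^\perp$. For every $u\in L^\perp$ the following hold.

{\bf(i)} $\partial^2\ph(\ox,\ov)(u)=\bigcup_{Q\in\cQ(u)}R(Q,u)$, and this set is not a union of fewer than $|\cQ(u)|$ convex sets.

{\bf(ii)} $\co\partial^2\ph(\ox,\ov)(u)=R(I_e,u)$.

{\bf(iii)} Formula \eqref{cf} holds at $u$ if and only if system \eqref{facial} with $Q=I_\ge(u)$ is solvable.
\end{Theorem}
\pf By Proposition~\ref{crit}, $w\in\partial^2\ph(\ox,\ov)(u)$ if and only if $w\in G-F$ for some faces $F\subset G$ with $G\in\cF_T(u)$ and $F\subset u^\perp$. For a given $G$, the largest such $F$ is its face $G\cap u^\perp$. Hence the value is $M_T(u)$. It is nonempty exactly when $L\in\cF_T(u)$, i.e., when $u\in L^\perp$.

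The formula in (i) follows because $G[u]$ increases with $G$ and $G_Q[u]=R(Q,u)$ for $Q\subset I_\ge(u)$. Suppose that $M_T(u)$ is the union of convex sets $X_1,\dots,X_m$. A convex set covered by finitely many subspaces lies in one of them. So for each $Q\in\cQ(u)$ there are $j$ and $Q'\in\cQ(u)$ with $\spn G_Q\subset\spn X_j\subset\spn G_{Q'}$. By (F1) and maximality, $Q=Q'$. Thus $G_Q=T\cap\spn X_j$, and different sets $Q$ require different indices $j$.

Each face $G_Q$ is generated by the $g_i$ with $i\in Q\cap I_e$, which gives ``$\subset$'' in (ii). On the other hand, $R(I_e,u)$ is the sum of $L$ and the cones $(L+\R_+g_i)[u]$ with $i\in I_e\cap I_\ge(u)$. All of these lie in $M_T(u)$, since $L+\R_+g_i\in\cF_T(u)$. This gives ``$\supset$''.

If $I_\ge(u)$ is facial, then (i) yields \eqref{cf}. Conversely, \eqref{cf} implies $D:=\cone\{g_i\mid i\in I_\ge(u)\}\subset M_T(u)$. By Lemma~\ref{detect}(i), the index set of the face $F_T(D)$ is contained in $I_\ge(u)$. It also contains $I_\ge(u)$, which is therefore facial. \h

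\begin{Definition}{\bf(reduced independence).} The {\sc reduced independence condition} {\rm(RIC)} holds at $(\ox,\ov)$ if the distinct vectors among $\pi g_i/\|\pi g_i\|$, $i\in I\setminus Q_0$, are linearly independent.
\end{Definition}

\begin{Theorem}{\bf(characterization of the closed formula).}\label{closed} Formula \eqref{cf} holds for all $u\in\dom\partial^2\ph(\ox,\ov)$ if and only if RIC holds. All values of $\partial^2\ph(\ox,\ov)$ are convex if and only if the cone $\pi T$ is simplicial.
\end{Theorem}
\pf Let $E$ be the set of unit vectors in the definition. Assume RIC and take $u\in L^\perp$. There is $y\in L^\perp$ with $\la e,y\ra=\min\{0,\la e,u\ra\}$ for all $e\in E$. It solves \eqref{facial} with $Q=I_\ge(u)$, so \eqref{cf} holds.

Conversely, assume \eqref{cf} on $L^\perp$. Let $E'\subset E$ and $D:=L+\cone E'$. Each $u\in-D^*$ belongs to $L^\perp$ and satisfies $D\subset R(I,u)=M_T(u)$. By Lemma~\ref{detect}(ii), $D$ is a face of $T$, so $\cone E'$ is a face of $\pi T$. Lemma~\ref{split}, applied to the rays $\R_+e$ with $e\in E$, gives $\rank E=|E|$.

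This argument applies to any finite family generating $T$. For the family $\{g_i\mid i\in I_e\}$ it gives the second assertion, by Theorem~\ref{values}(ii). \h

RIC is strictly weaker than AIQC. For instance, it holds for any data when $\ov$ lies in the relative interior of $\partial\ph(\ox)$ or of one of its facets. For rational data, linear programming finds $Q_0$ and $I_e$ in polynomial time. Hence RIC, the criterion in Theorem~\ref{values}(iii), and membership in the convex hull can all be tested in polynomial time. The value itself behaves differently.

\begin{Theorem}{\bf(complexity of the second-order subdifferential).}\label{np} Given rational data in \eqref{cpwl} and rational $\ox,\ov,u,w$, deciding whether $w\in\partial^2\ph(\ox,\ov)(u)$ is NP-complete. This remains true for indicator functions of full-dimensional cones and for maxima of linear functions, with $\ox=\ov=0$ and all entries in $\{0,\pm1\}$.

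On the other hand, $|\cQ(u)|\le\binom{|I|}{r}$ with $r:=\dim\partial\ph(\ox)$, and the problem is solvable in polynomial time when $r$ or $|I|-r$ is bounded.
\end{Theorem}
\pf A certificate is a facial set $Q\subset I_\ge(u)$ with $w\in R(Q,u)$, and it is checked by linear programming. So the problem is in NP.

For hardness, take a 3-SAT instance with clauses $1,\dots,m$. Let $V$ be the set of occurrences of literals, and let $c(p)$ be the clause of $p\in V$. Say that $p,q\in V$ {\em conflict} if their literals are complementary. The instance is satisfiable if and only if some conflict-free subset of $V$ meets every clause. In the space with orthonormal basis $e_0$, $(e_p)_{p\in V}$, $(e'_j)_{j\le m}$, take the generators
\[
\pm e'_{c(p)}-e_p\quad(p\in V),\qquad-e_0,\qquad e_0-e_p-e_q\quad(p,q\text{ in conflict}),
\]
and put $u:=-e_0$, $w:=\sum_je_j'$. The cone $T$ that they generate arises at $(\ox,\ov)=(0,0)$ from both $\delta(\cdot;T^*)$ and $\max\{0,\max_i\la g_i,\cdot\ra\}$. In the coordinates $(s,y_p,y'_j)$, the cone $T^*$ is given by
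\[
|y'_{c(p)}|\le y_p,\qquad s\ge0,\qquad s\le y_p+y_q\quad(p,q\text{ in conflict}).
\]
All these inequalities are strict at $s=1$, $y_p=1$, $y'_j=0$, so $T^*$ is full-dimensional.

The facial sets $Q\subset I_\ge(u)$ are the active sets of those points of $T^*$ at which all conflict inequalities are strict. For such a point, $V_0:=\{p\mid y_p=0\}$ is conflict-free, and both generators $\pm e'_{c(p)}-e_p$ are active exactly when $p\in V_0$. Every conflict-free set $V_0$ occurs: take $s=0$, $y'=0$, $y_p=0$ on $V_0$, and $y_p=1$ elsewhere.

In any representation of $w$ as an element of $R(Q,u)$, the coefficients of $\pm e'_{c(p)}-e_p$ add up to zero. So both vanish unless $p\in V_0$. If $p\in V_0$, then $e'_{c(p)}\in R(Q,u)$. Therefore $w\in R(Q,u)$ if and only if $V_0$ meets every clause, which completes the reduction.

For the last assertion, consider the polyhedron
\[
X:=\big\{y\ \big|\ \la g_i,y\ra\le\min\{0,\la g_i,u\ra\},\ i\in I\big\}.
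\]
For $y\in X$, the set $Q(y):=\{i\mid\la g_i,y\ra=0\}$ is a facial subset of $I_\ge(u)$. If $Q\in\cQ(u)$, then a large multiple of a solution to \eqref{facial} lies in $X$. Hence $\{y\in X\mid Q\subset Q(y)\}$ is a nonempty face of $X$, on which $Q(y)=Q$ by maximality. It contains a minimal face of $X$, which is the solution set of $r$ linearly independent constraints turned into equations. So it suffices to enumerate the $r$-element subsets of $I$, each of which gives at most one set $Q(y)$. \h

Under AIQC we have $|I|-r=1$, so \cite[Theorem~5.8]{ms} lies at the first level of the tractable range.

\section{Exact Second-Order Calculus}

Let $\theta\in CPWL$ on $\R^m$ and $\ph(x):=\theta(Ax+c)$. Take $\bar y\in\partial\theta(A\ox+c)$ and put $\ov:=A^*\bar y$, where $A^*$ is the transpose. Let $T_\theta:=T(\bar y;\partial\theta(A\ox+c))$, and keep $T$, $L$, $\pi$ for the objects associated with $\ph$. The first-order polyhedral chain rule \cite[Theorem~23.9]{r70} gives $T=A^*T_\theta$. The inclusion in the next theorem is of a familiar type (cf.\ \cite{hos,mr}); the new part is the characterization of equality.

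\begin{Theorem}{\bf(characterization of the exact chain rule).}\label{chain} For all $u\in\R^n$ we have
\begin{equation}\label{ch}
\partial^2\ph(\ox,\ov)(u)\subset A^*\partial^2\theta(A\ox+c,\bar y)(Au).
\end{equation}

{\bf(i)} Equality holds at $u$ if and only if $F_T(A^*G)\in\cF_T(u)$ for every $G\in\cF_{T_\theta}(Au)$.

{\bf(ii)} Equality holds for all $u\in\dom\partial^2\ph(\ox,\ov)$ if and only if $A^*G+L$ is a face of $T$ for every face $G$ of $T_\theta$.

{\bf(iii)} Equality holds for all $u\in\R^n$ if and only if $A^*G$ is a face of $T$ for every face $G$ of $T_\theta$.
\end{Theorem}
\pf Since $\la A^*g,u\ra=\la g,Au\ra$, we have $A^*(G[Au])=(A^*G)[u]$. By Theorem~\ref{values}, the right-hand side of \eqref{ch} is thus the union of $(A^*G)[u]$ over the faces $G$ of $T_\theta$ with $u\in-(A^*G)^*$. By (F2), every face of $T$ has the form $A^*G$, which gives \eqref{ch}. Equality means that each member of this union lies in $M_T(u)$, so (i) follows from Lemma~\ref{detect}(i).

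For (iii), apply Lemma~\ref{detect}(ii) to each $D=A^*G$. For (ii), apply it to each $D=A^*G+L$, noting that $D^*=(A^*G)^*\cap L^\perp$ and $F_T(D)=F_T(A^*G)$. \h

The qualification condition of \cite{mr,ms2} reads $\ker A^*\cap\spn T_\theta=\{0\}$. It implies the condition in (iii) by (F3).

Now let $\ph=\ph_1+\dots+\ph_p$ with $\ph_k\in CPWL$, and let $\ov=\ov_1+\dots+\ov_p$ with $\ov_k\in\partial\ph_k(\ox)$. Put $T_k:=T(\ov_k;\partial\ph_k(\ox))$, so that $T=T_1+\dots+T_p$.

\begin{Theorem}{\bf(characterization of the exact sum rule).}\label{sum} The following are equivalent:

{\bf(a)} For all $u\in\dom\partial^2\ph(\ox,\ov)$ we have
\begin{equation}\label{sr}
\partial^2\ph(\ox,\ov)(u)=\partial^2\ph_1(\ox,\ov_1)(u)+\dots+\partial^2\ph_p(\ox,\ov_p)(u).
\end{equation}

{\bf(b)} $G_1+\dots+G_p+L$ is a face of $T$ for all faces $G_k$ of $T_k$.

{\bf(c)} For each $k$ the projector $\pi$ maps every face of $T_k$ onto a face of $S_k:=\pi T_k$, and the cones $S_k$ satisfy the rank equality \eqref{rank}.

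Formula \eqref{sr} holds for all $u\in\R^n$ if and only if, in addition, $L=\sum_k\lin T_k$. If $L\cap\spn T_k=\lin T_k$ for all $k$, in particular if $\ov$ is a vertex of $\partial\ph(\ox)$, then {\rm(a)} is equivalent to \eqref{rank} alone.
\end{Theorem}
\pf Take $\theta(x_1,\dots,x_p):=\sum_k\ph_k(x_k)$ and $Ax:=(x,\dots,x)$. Then $T_\theta=\prod_kT_k$, and (F2) gives $M_{T_\theta}(Au)=\prod_kM_{T_k}(u)$. So (a)$\Leftrightarrow$(b) is Theorem~\ref{chain}(ii).

Condition (b) says that each $\pi G_1+\dots+\pi G_p$ is a face of the pointed cone $\pi T=\sum_kS_k$. Choosing $G_l=\lin T_l\subset L$ for $l\ne k$, we see that $\pi G_k$ is then a face of $\pi T$, and hence of $S_k$. Thus (b) implies the first condition in (c). Under that condition, by (F2), the cones $\pi G_k$ are exactly the faces of $S_k$. Lemma~\ref{split} now gives (b)$\Leftrightarrow$(c).

The two sides of \eqref{sr} have the domains $L^\perp$ and $(\sum_k\lin T_k)^\perp$, which proves the assertion about all $u\in\R^n$. The last assertion follows from (F3), since at a vertex $L=\{0\}$. \h

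\section{Maximum Functions with Smooth Data}

We now replace the affine functions in \eqref{cpwl} by functions $f_i$ that are $\mathcal C^2$ around $\ox\in\Gamma$:
\begin{equation}\label{ps}
\ph(x)=\max_{i\in\cI_1}f_i(x)+\delta(x;\Gamma),\qquad\Gamma:=\{x\mid f_i(x)\le0,\ i\in\cI_2\}.
\end{equation}
Throughout the section we assume {\em metric subregularity} of the constraints: for some $\kappa_0>0$,
\begin{equation}\label{msq}
\dist(x;\Gamma)\le\kappa_0\max\big(\{0\}\cup\{f_i(x)\mid i\in\cI_2\}\big)\quad\text{for all $x$ near }\ox.
\end{equation}
This holds for affine constraints and under the Mangasarian--Fromovitz condition.

It is convenient to work with $\Om:=\epi\ph$. For $z=(x,\mu)$ put $h_i(z):=f_i(x)-\epsilon_i\mu$ and $b_i(z):=\nabla h_i(z)$, so that $\Om=\{z\mid h_i(z)\le0\ \forall i\}$. Let $I(z):=\{i\mid h_i(z)=0\}$, $I(x):=I(x,\ph(x))$, $\oz:=(\ox,\ph(\ox))$, and
\[
C_P(z):=\cone\{b_i(z)\mid i\in P\},\qquad W_P(z):=\spn\{b_i(z)\mid i\in P\}.
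\]
Projecting $x$ onto $\Gamma$ and then increasing $\mu$, we get from \eqref{msq} a constant $\kappa$ such that
\begin{equation}\label{eb}
\dist(z;\Om)\le\kappa\max\{0,\max_ih_i(z)\}\quad\text{for all $z$ near }\oz.
\end{equation}
A unit prenormal to $\Om$ is a regular subgradient of the left-hand side of \eqref{eb} \cite[Example~8.53]{rw}, and hence of the right-hand side. So each $\xi\in\widehat N(z;\Om)$ equals $\sum_{i\in I(z)}\lambda_ib_i(z)$ with $\lambda_i\ge0$ and $\sum\lambda_i\le\kappa\|\xi\|$. We refer to this as the {\em multiplier bound}. Passing to limits, we obtain for $z\in\Om$ near $\oz$ that $N(z;\Om)=\widehat N(z;\Om)=C_{I(z)}(z)$ and
\begin{equation}\label{lim}
z_k\to z,\quad I(z_k)=J,\quad N(z_k;\Om)\ni\xi_k\to\xi\quad\Longrightarrow\quad\xi\in C_J(z).
\end{equation}

Let $\ph_{\rm lin}\in CPWL$ be obtained by replacing each $f_i$ by its first-order Taylor polynomial at $\ox$. Then $\partial\ph(\ox)=\partial\ph_{\rm lin}(\ox)$. Fix $\ov$ in this set and put $\oxi:=(\ov,-1)$. The symbols $I,g_i,T,L,\pi,\cQ,Q_0,K_{P,Q}$ and the word ``multiplier'' now refer to $\ph_{\rm lin}$.

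Say that $d$ {\em exposes} $P\subset I(z)$ at $z$ if $\la b_i(z),d\ra$ is zero on $P$ and negative on $I(z)\setminus P$. We then call $P$ {\em facial at $z$}. Since $\la b_i(\oz),(y,\la\ov,y\ra)\ra=\la g_i,y\ra$, the family $\cQ$ consists of the sets $P$ facial at $\oz$ with $\oxi\in C_P(\oz)$. Each $P\in\cQ$ contains the support of every multiplier of $\ov$, so it meets $\cI_1$. For $P\subset Q\subset I$ put
\[
\tK_{P,Q}(z):=\{d\mid\la b_i(z),d\ra=0\ \text{for }i\in P,\ \la b_i(z),d\ra\le0\ \text{for }i\in Q\},
\]
and let $K_{P,Q}(z)$ be the image of this cone under $(y,\tau)\mapsto y$. For $P\in\cQ$ we have $K_{P,Q}(\oz)=K_{P,Q}$. If $Q$ is the smallest set facial at $\oz$ that contains a given $J\subset I$, then
\begin{equation}\label{star}
\tK_{J,Q}(\oz)\cap W_Q(\oz)=\{0\}.
\end{equation}
Indeed, for $d\in\tK_{J,Q}(\oz)$ the set $\{i\in Q\mid\la b_i(\oz),d\ra=0\}$ is facial at $\oz$ and contains $J$. So it equals $Q$, and $d\perp W_Q(\oz)$.

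\begin{Lemma}{\bf(projections onto the epigraph).}\label{proj} Let $z_k\to z$ in $\Om$, with $z$ near $\oz$ and $I(z_k)=Q$. Let $t_k\downarrow0$ satisfy $t_k/h_i(z_k)\to0$ for $i\notin Q$. Let $d\in C_Q(z)^*$ and $\eta\in C_Q(z)$ be orthogonal. Then there are $p_k\in\Om$ and $\eta_k\in N(p_k;\Om)$ with
\[
(p_k-z_k)/t_k\to d,\qquad\eta_k\to\eta,\qquad I(p_k)\subset\{i\in Q\mid\la b_i(z),d\ra=0\}\ \text{ for large }k.
\]
\end{Lemma}
\pf Let $p_k=z_k+t_kq_k$ be a point of $\Om$ nearest to $z_k+t_k(d+\eta)$. Then $\eta_k:=d+\eta-q_k\in N(p_k;\Om)$. By \eqref{eb}, $\dist(z_k+t_kd;\Om)=o(t_k)$, so $\|\eta_k\|\le\|\eta\|+o(1)$. Thus $(q_k)$ is bounded. Each cluster point $q$ lies in $C_Q(z)^*$, because $h_i(p_k)\le0=h_i(z_k)$ on $Q$. Hence $\la\eta,d-q\ra\ge0$ and
\[
\|\eta\|^2\ge\|d-q+\eta\|^2\ge\|d-q\|^2+\|\eta\|^2.
\]
So $q_k\to d$ and $\eta_k\to\eta$. The last assertion follows from $h_i(p_k)=h_i(z_k)+t_k\la b_i(z),d\ra+o(t_k)$. \h

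Call $z$ {\em $P$-regular} if $\dim W_P(z)=\dim W_P(\oz)$.

\begin{Lemma}{\bf(continuity of critical cones).}\label{cont} Let $P\in\cQ$ and $P\subset Q\subset I$. On the set of $P$-regular points near $\oz$, the mappings $W_P$, $\tK_{P,Q}$, $K_{P,Q}$, and their polars are continuous. If such a point $z\in\Om$ satisfies $P\subset I(z)$, then $P$ is facial at $z$.
\end{Lemma}
\pf At these points one fixed subfamily of the $b_i(z)$ is a basis of $W_P(z)$, so $W_P$ is continuous. Project a vector exposing $P$ at $\oz$ onto $W_P(z)^\perp$. For $z$ near $\oz$, the result $d^\circ$ satisfies $\la b_i(z),d^\circ\ra<0$ on $I\setminus P$, which proves the last assertion.

Outer semicontinuity of $\tK_{P,Q}$ is clear. If $d\in\tK_{P,Q}(z)$ and $s>0$, then the projection of $d+sd^\circ$ onto $W_P(z')^\perp$ lies in $\tK_{P,Q}(z')$ for all $P$-regular $z'$ near $z$. This gives inner semicontinuity. For a fixed $j\in P\cap\cI_1$, all elements of $\tK_{P,Q}(z)$ have the form $(y,\la\nabla f_j(x),y\ra)$, so $K_{P,Q}$ is continuous as well. Polarity preserves convergence of closed convex cones \cite[Corollary~11.35]{rw}. \h

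For a closed convex cone $K$ and a symmetric matrix $H$, put
\[
\cN(K,H):=\{(w,-u)\mid-u\in K,\ w-Hu\in K^*\}=\{(y,Hy+q)\mid y\in K,\ q\in K^*\}^*.
\]

\begin{Lemma}{\bf(tangents to the subdifferential graph).}\label{tan} Let $(x,v)\in\gph\partial\ph$ with $z:=(x,\ph(x))$ near $\oz$, let $Q:=I(z)$, and let $P\in\cQ$. Suppose that for all $(x',v')\in\gph\partial\ph$ near $(x,v)$ we have $P\subset I(x')$ and the point $(x',\ph(x'))$ is $P$-regular. Let $\nu\in\R^P$, of any signs, satisfy $\sum\nu_ib_i(z)=(v,-1)$, and put $H_\nu:=\sum\nu_i\nabla^2f_i(x)$ and $K:=K_{P,Q}(z)$. Then each $(y,e)\in T((x,v);\gph\partial\ph)$ satisfies $y\in K$ and $e-H_\nu y\in K^*$. Consequently,
\[
\cN(K,H_\nu)\subset\widehat N((x,v);\gph\partial\ph).
\]
\end{Lemma}
\pf Take $t_k\downarrow0$ and graph points with $((x_k,v_k)-(x,v))/t_k\to(y,e)$, and put $z_k:=(x_k,\ph(x_k))$. For large $k$ we have $h_i(z_k)=0$ on $P$ and $h_i(z_k)\le0$ on $Q$. As $P$ meets $\cI_1$, the quotients $(z_k-z)/t_k$ converge, and their limit lies in $\tK_{P,Q}(z)$. So $y\in K$. Furthermore,
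\[
t_k^{-1}\Big[(v_k,-1)-\sum_{i\in P}\nu_ib_i(z_k)\Big]\in C_Q(z_k)+W_P(z_k)=\tK_{P,Q}(z_k)^*.
\]
The left-hand side tends to $(e-H_\nu y,0)$. By Lemma~\ref{cont} this vector lies in $\tK_{P,Q}(z)^*$, which means that $e-H_\nu y\in K^*$. \h

\begin{Definition}{\bf(active set condition and irredundancy).} The {\sc active set condition} {\rm(ASC)} holds at $(\ox,\ov)$ if $I(x)\in\cQ$ for all $(x,v)\in\gph\partial\ph$ near $(\ox,\ov)$. The data are {\sc irredundant} at $(\ox,\ov)$ if the vectors $b_i(\oz)$, $i\in Q_0$, are linearly independent and the vectors $\pi g_i$, $i\in I\setminus Q_0$, generate pairwise distinct extreme rays of $\pi T$.
\end{Definition}

Thus ASC requires that the nonlinear terms create no new active sets near the reference pair.

\begin{Theorem}{\bf(second-order subdifferential for smooth data).}\label{smooth} Let $\ph$ be given by \eqref{ps} under \eqref{msq}. Let $\olm$ be any multiplier of $\ov\in\partial\ph(\ox)$, and put $H:=\sum_i\olm_i\nabla^2f_i(\ox)$. If ASC holds, then
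\begin{equation}\label{lin}
\partial^2\ph(\ox,\ov)(u)=Hu+\partial^2\ph_{\rm lin}(\ox,\ov)(u)=Hu+\bigcup_{Q\in\cQ(u)}R(Q,u)\quad\text{for all }u\in\R^n.
\end{equation}
Conversely, if the data are irredundant, then \eqref{lin} implies ASC.
\end{Theorem}
\pf Assume ASC. If $\xi\in N(z;\Om)$ is close to $\oxi$, then $z=(x,\ph(x))$ and $\xi$ is a positive multiple of some $(v,-1)$ with $v\in\partial\ph(x)$ close to $\ov$. Hence $I(z)\in\cQ$ for all $(z,\xi)\in\gph N(\cdot;\Om)$ in an open neighborhood $O$ of $(\oz,\oxi)$.

{\bf Claim 1:} {\em Let $d$ expose $P\in\cQ$ at $\oz$. Let $z_k\to\oz$ in $\Om$ with $I(z_k)=Q\supset P$, and let $t_k$ be as in Lemma~{\rm\ref{proj}}. Then there are $p_k\in\Om$ with $(p_k-z_k)/t_k\to d$ and $I(p_k)=P$ for large $k$.}

Apply Lemma~\ref{proj} with $\eta:=\oxi+s\sum_{i\in P}b_i(\oz)$, where $s>0$ is so small that $(\oz,\eta)\in O$. Any set $J$ that occurs infinitely often as $I(p_k)$ satisfies $J\subset P$ and $J\in\cQ$. By \eqref{lim}, $\eta$ lies in the face $C_J(\oz)$ of $C_I(\oz)$. By (F1), so do all $b_i(\oz)$ with $i\in P$. Hence $J=P$.

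{\bf Claim 2:} {\em If $P\in\cQ$, then every $z\in\Om$ near $\oz$ with $P\subset I(z)$ is $P$-regular. In particular, $P$ is facial at $z$.}

Otherwise there are $z_k\to\oz$ in $\Om$ with a constant set $I(z_k)\supset P$ and $\dim W_P(z_k)>\dim W_P(\oz)$. Choose unit vectors $e_k=\sum_{i\in P}c_{ik}b_i(z_k)$ orthogonal to $W_P(\oz)$, and assume that $e_k\to e$. The vectors exposing $P$ at $\oz$ form a nonempty open subset of $W_P(\oz)^\perp$, so one of them, $d$, has $\la e,d\ra\ne0$. Apply Claim~1 with $t_k$ so small that also $t_k\sum_i|c_{ik}|\to0$. For $i\in P$ we have $h_i(p_k)=h_i(z_k)=0$, and so $\la b_i(z_k),p_k-z_k\ra=O(t_k^2)$. It follows that $\la e_k,p_k-z_k\ra/t_k\to0$, contrary to $\la e,d\ra\ne0$.

{\bf Claim 3:} {\em For $(z,\xi)\in\gph N(\cdot;\Om)$ near $(\oz,\oxi)$, the smallest set $P=P(z,\xi)$ that is facial at $z$ and satisfies $\xi\in C_P(z)$ belongs to $\cQ$.}

Consider a sequence $(z_k,\xi_k)\to(\oz,\oxi)$ in this graph with constant sets $P=P(z_k,\xi_k)$ and $Q=I(z_k)\in\cQ$. Every nonnegative representation of $\xi_k$ by the $b_i(z_k)$, $i\in Q$, is supported in $P$. So the multiplier bound gives $\oxi\in C_P(\oz)$. The smallest set $P'\supset P$ facial at $\oz$ therefore belongs to $\cQ$, and $P'\subset Q$.

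Suppose that $P'\ne P$. Project a vector exposing $P$ at $z_k$ onto $W_{P'}(z_k)$. The projection is nonzero, and after normalization we get a unit vector in $\tK_{P,P'}(z_k)\cap W_{P'}(z_k)$. By Claim~2 and Lemma~\ref{cont}, $W_{P'}(z_k)\to W_{P'}(\oz)$. A cluster point of these unit vectors contradicts \eqref{star}.

{\bf Claim 4:} {\em Let $(x,v)\in\gph\partial\ph$ be near $(\ox,\ov)$. Put $z:=(x,\ph(x))$, $\xi:=(v,-1)$, $P:=P(z,\xi)$, $Q:=I(z)$, and $K:=K_{P,Q}(z)$. Then $\widehat N((x,v);\gph\partial\ph)=\cN(K,H_\nu)$ for every $\nu\in\R^P$ with $\sum\nu_ib_i(z)=\xi$.}

Let $(z_k,\xi_k)\to(z,\xi)$ in $\gph N(\cdot;\Om)$ with $I(z_k)=J$. Then $J\in\cQ$ and $J\subset Q$, so $J$ is facial at $z$ by Claim~2. By \eqref{lim} and the minimality of $P$, we get $P\subset J$. Thus
\begin{equation}\label{stay}
P\subset I(z')\quad\text{for all }(z',\xi')\in\gph N(\cdot;\Om)\text{ near }(z,\xi).
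\end{equation}
Together with Claims~2 and~3, this allows us to apply Lemma~\ref{tan}, which gives ``$\supset$''.

For ``$\subset$'' it suffices to show that the vectors $(0,q)$ with $q\in K^*$ and $(y,H_\nu y)$ with $y\in K$ are sums of tangents to $\gph\partial\ph$ at $(x,v)$. By the minimality of $P$, we have $\tK_{P,Q}(z)=C_Q(z)^*\cap\xi^\perp$. Hence $K=N(v;\partial\ph(x))$ and $K^*=T(v;\partial\ph(x))$, so each $(0,q)$ is tangent.

Given $y\in K$, apply Lemma~\ref{proj} with $z_k\equiv z$, $d=(y,\la v,y\ra)$, and $\eta=\xi$. By \eqref{stay}, $P\subset I(p_k)$ for large $k$. Write $\xi=\sum_{i\in P}\lambda_ib_i(z)$ with $\lambda\ge0$. The vectors $\sum\lambda_ib_i(p_k)$ lie in $N(p_k;\Om)$ and have last coordinate $-1$. Therefore $(y,H_\lambda y)$ is tangent. Lemma~\ref{tan} with the coefficients $2\lambda-\nu$ now gives $(H_\nu-H_\lambda)y\in K^*$. So
\[
(y,H_\nu y)=(y,H_\lambda y)+(0,(H_\nu-H_\lambda)y)
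\]
is a sum of two tangents, and the claim is proved.

We now pass to the limit. Let $(x_k,v_k)\to(\ox,\ov)$ in $\gph\partial\ph$, and suppose that the sets $P\subset Q$ from Claim~4 do not depend on $k$. Both belong to $\cQ$. The vectors $(v_k,-1)-\sum\olm_ib_i(z_k)$ lie in $W_P(z_k)$ and tend to zero. Expanding them in the basis from Lemma~\ref{cont}, we find admissible coefficients $\nu^k\to\olm$. By Claim~4 and Lemma~\ref{cont},
\[
\widehat N((x_k,v_k);\gph\partial\ph)\to\cN(K_{P,Q},H).
\]
Every pair $P\subset Q$ in $\cQ$ arises in this way. Indeed, Claim~1 applied to the constant sequence $\oz$ gives $z_k\to\oz$ with $I(z_k)=Q$. Let $(v_k,-1)$ be a positive multiple of $\sum_{i\in P}(\olm_i+k^{-1})b_i(z_k)$. Then $v_k\to\ov$, and $P(z_k,(v_k,-1))=P$ by Claim~2 and (F1). Hence $N((\ox,\ov);\gph\partial\ph)$ is the union of $\cN(K_{P,Q},H)$ over these pairs. Proposition~\ref{crit} and Theorem~\ref{values} give \eqref{lin}.

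For the converse, let the data be irredundant and let \eqref{lin} hold. Since the $b_i(\oz)$, $i\in Q_0$, are independent, the multiplier $\olm$ is unique, and its support belongs to $\cQ$ and so equals $Q_0$. By \eqref{lim}, $Q_0\subset I(x)$ for all graph points $(x,v)$ near $(\ox,\ov)$. Moreover, all points near $\oz$ are $Q_0$-regular.

Take graph points $(x_k,v_k)\to(\ox,\ov)$ with $I(x_k)=J$. We must show that $J\in\cQ$. The subgradients $v_k':=\sum\olm_i\nabla f_i(x_k)\in\partial\ph(x_k)$ tend to $\ov$. Lemma~\ref{tan} at $(x_k,v_k')$ with $P=Q_0$ and $\nu=\olm$, followed by Lemma~\ref{cont}, yields
\[
\cN(K_{Q_0,J},H)\subset N((\ox,\ov);\gph\partial\ph).
\]
Put $D:=K_{Q_0,J}^*=L+\cone\{g_i\mid i\in J\}$. By \eqref{lin}, we have $D\subset M_T(u)$ for all $u\in-D^*$. So $D$ is a face of $T$ by Lemma~\ref{detect}(ii). If $g_j\in D$ and $j\notin Q_0$, then the extreme vector $\pi g_j$ is a positive multiple of some $\pi g_i$ with $i\in J$, and irredundancy gives $j=i$. Thus $J=\{j\mid g_j\in D\}\in\cQ$. \h

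The next test for ASC imposes constant rank only on facial sets. Constant rank along faces is used for another purpose in \cite{ahm}.

\begin{Proposition}{\bf(constant rank on faces implies ASC).}\label{cr} Under \eqref{msq}, ASC holds if $\dim W_Q(z)$ is constant near $\oz$ for each $Q\in\cQ$.
\end{Proposition}
\pf Take graph points $(x_k,v_k)\to(\ox,\ov)$ with $I(x_k)=J$, and put $z_k:=(x_k,\ph(x_k))$. By \eqref{lim}, the smallest set $Q\supset J$ facial at $\oz$ belongs to $\cQ$. By the constant rank theorem, $Z:=\{z\mid h_i(z)=0,\ i\in Q\}$ is a manifold near $\oz$ with normal spaces $W_Q(z)$. Suppose that $J\ne Q$. Then $z_k\notin Z$, and we let $p_k\in Z$ be a point nearest to $z_k$. Any cluster point $d$ of $(z_k-p_k)/\|z_k-p_k\|$ is a unit vector in $W_Q(\oz)$. The differences $h_i(z_k)-h_i(p_k)$ vanish on $J$ and are nonpositive on $Q$, so $d\in\tK_{J,Q}(\oz)$. This contradicts \eqref{star}. \h

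In particular, \eqref{lin} calculates the limiting coderivative of $N(\cdot;\Gamma)$ under Janin's constant rank condition alone, because that condition also implies \eqref{msq}; see \cite{j}. Proposition~\ref{cr} covers the nondegenerate compositions $\theta\circ\Phi$ with $\theta\in CPWL$ from \cite{mr,ms2} as well. For them, the linear relations among the $b_i(z)$, $i\in I$, are those among the active data of $\theta$, so they do not depend on $z$.

\section{Some Special Cases}

We first consider $\ph=\|\cdot\|_\infty$ at $\ox=0$ with $\|\ov\|_1=1$. Put $J:=\{j\mid\ov_j\ne0\}$, $s_j:={\rm sgn}\,\ov_j$, and $\gamma:=\la\ov,u\ra$. In \cite[Theorem~6.2]{ms} the domain is shown to be $\{u\mid s_ju_j=\gamma,\ j\in J\}$, and the values are calculated for $u=0$ and for $\gamma>0$. In the other directions only an upper estimate is given there.

\begin{Corollary}{\bf(complete calculation for the $\infty$-norm).} Let $u\in\dom\partial^2\ph(0,\ov)$. Then \eqref{cf} holds if and only if $\gamma>0$ or $\gamma=-\|u\|_\infty$. If $\gamma\ne-\|u\|_\infty$, then
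\[
\partial^2\ph(0,\ov)(u)=\bigcup_\sigma\big\{w\ \big|\ \la\sigma,w\ra=0,\ \ w_i=0\text{ if }\sigma_i=0,\ \ \sigma_iw_i\ge0\text{ if }\sigma_iu_i>\gamma\big\},
\]
where $\sigma\in\{0,\pm1\}^n$ runs over the vectors with $\sigma_j=s_j$ on $J$, with $\sigma_i=0$ exactly when $|u_i|<\gamma$, and with $\sigma_iu_i\ge\gamma$ otherwise. The least number of convex sets with this union is $2^m$, where $m:=|\{i\notin J\mid|u_i|\le-\gamma\}|$.
\end{Corollary}
\pf The generators are $\pm e_i-\ov$, indexed by the pairs $(i,\pm1)$, and $T^*=\{y\mid\|y\|_\infty\le\la\ov,y\ra\}$. So the facial sets are $I$ and the sets that contain all $(j,s_j)$, $j\in J$, and no two pairs $(i,1)$, $(i,-1)$.

If $\gamma>0$, then $I_\ge(u)$ is of the latter type. If $\gamma\le0$, it contains $(j,\pm1)$ for $j\in J$. It is then facial only when it equals $I$, i.e., when $\gamma=-\|u\|_\infty$.

For $\gamma\ne-\|u\|_\infty$, the members of $\cQ(u)$ are the sets $\{(i,\sigma_i)\mid\sigma_i\ne0\}$ for the $2^m$ listed vectors $\sigma$. The generators of such a set $Q$ lie in the subspace $\{w\mid\la\sigma,w\ra=0,\ w_i=0\text{ if }\sigma_i=0\}$, and every $w$ in this subspace equals $\sum_i\sigma_iw_i(\sigma_ie_i-\ov)$. For $i\notin J$, the coefficient $\sigma_iw_i$ in such an expansion is unique. This identifies $R(Q,u)$, and Theorem~\ref{values} completes the proof. \h

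\begin{Example}{\bf(validity and failure of the sum rule).} {\rm Let $\ox=\ov_1=\ov_2=0$. On $\R^4$, take $\ph_1(x)=\max\{0,x_1\}$ and let $\ph_2$ be the indicator of $\{x\mid x_1\le0,\ |x_2|+|x_3|\le x_4\}$. Then $T_1=\R_+e_1$ and $T_2=\cone\{e_1,\pm e_2\pm e_3-e_4\}$. AIQC and RIC fail, and nondegeneracy fails because $T_1\subset T_2$. Nevertheless, \eqref{rank} reads $4=1+0+3$, so \eqref{sr} holds for all $u$.

On $\R^2$, take $\ph_1(x)=\max\{0,x_1+x_2\}$ and $\ph_2=\delta(\cdot;\R^2_-)$. Now \eqref{rank} fails. At $u=(2,-1)$, the two sides of \eqref{sr} are $\R_+e_1$ and $\cone\{e_1,e_1+e_2\}$.}
\end{Example}

\begin{Example}{\bf(role of ASC).} {\rm Let $\ph$ be the indicator of the subset of $\R^4$ given by
\[
x_1-x_3\le0,\qquad-x_1-x_3\le0,\qquad x_2-x_3\le0,\qquad-x_2-x_3+\rho(x)\le0,
\]
and let $\ox=\ov=0$. For both choices of $\rho$ below, the data are irredundant and the Mangasarian--Fromovitz condition holds.

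If $\rho(x)=x_1x_4$, then each section with small fixed $x_4$ is a cone over a quadrilateral, with the same active sets as for $x_4=0$. So ASC and \eqref{lin} hold, although the rank of the four gradients is not constant.

If $\rho(x)=-x_4^4$, then exactly the first three constraints are active at $(0,0,0,t)$ for $t\ne0$. This violates ASC. By Theorem~\ref{smooth}, formula \eqref{lin} fails, even though the data agree with affine data up to third order.}
\end{Example}

\end{document}
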